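# A Short Proof of Hölder Calmness of Minimizing Sets under a Growth Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klatte and Kummer proved that the argmin mapping of a parametric program with locally Lipschitzian objective is calm of order $1/\kappa$ at a given solution if, at this point, the feasible set mapping is calm and Lipschitz lower semicontinuous and a growth condition of order $\kappa\ge 1$ holds. The solution need not be isolated. We derive this theorem directly from the definitions, by one Lipschitz estimate for one auxiliary function. The same function shows that, for calm constraints, the growth condition is equivalent to the level set condition in the second theorem of these authors. That theorem therefore follows as well.

**Keywords.** Parametric optimization, argmin mapping, Hölder calmness, growth condition, non-isolated minima.

**Mathematics Subject Classification.** 49J53, 90C31.

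## 1 Introduction

Let $(T,d)$ be a metric space, let $f:\mathbb R^n\times T\to\mathbb R$ be locally Lipschitzian, and let $M:T\rightrightarrows\mathbb R^n$ have a closed graph. This note concerns the programs

$$P(t):\qquad f(x,t)\to\min_x\quad\text{s.t.}\quad x\in M(t) \tag{1.1}$$

and their sets $\Psi(t)$ of global minimizers, for $t$ close to a fixed $\bar t\in T$. For $0<q\le1$, a multifunction $\Phi:T\rightrightarrows\mathbb R^n$ is *$q$-order calm* at a point $(\bar t,\bar x)$ of its graph if there are $\varepsilon,\varrho>0$ with

$$\Phi(t)\cap B(\bar x,\varepsilon)\subset\Phi(\bar t)+\varrho\,d(t,\bar t)^q\,\mathbb B\qquad\forall t\in B(\bar t,\varepsilon). \tag{1.2}$$

Here $B(\cdot,\varepsilon)$ is a closed ball of radius $\varepsilon$, and $\mathbb B=B(0,1)$. For $q=1$, $\Phi$ is simply called *calm*.

The main result of Klatte and Kummer [8, Thm. 1] says that $\Psi$ is $1/\kappa$-order calm at $(\bar t,\bar x)$ if $M$ is calm and Lipschitz lower semicontinuous there and $P(\bar t)$ satisfies a local growth condition of order $\kappa\ge1$. It refines a theorem of Klatte [6, Thm. 2.2], and its proof draws on ideas of Alt [1]. That proof localizes the problem, establishes upper semicontinuity of the localized solution sets, and then estimates function values and distances one after another.

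Solution estimates under growth conditions have a long history; see Attouch and Wets [2], Rockafellar and Wets [10, Sect. 7.J], Bonnans and Shapiro [4, Sect. 4.4] and Römisch [11], as well as Royset [12] for near-minimizers in metric spaces. The hypotheses in these works differ from those of [8]. The usual scheme, however, can be adapted to [8], and it gives the shortest earlier route that we know. One moves a perturbed solution to a near-minimizer of $P(\bar t)$, inverts the growth condition there, and moves back.

Our proof avoids these stages. We collect the growth term and the two objective values to be compared in a single locally Lipschitzian function $G$. The growth condition says that $G\le0$ at one point. Optimality says that, at a nearby point, $G$ dominates the quantity to be estimated. Comparing the two values proves the theorem.

The theorem and the two comparison points used below are those of [8]. Extending an inequality beyond the feasible set by Lipschitz continuity is the idea of Clarke's exact penalty principle [5, Prop. 2.4.3]. For a fixed feasible set, a Lipschitz estimate for a difference of objectives is a standard device [4, Sect. 4.4]. Our contribution is the reduction of the entire proof to the function $G$, which we have not seen elsewhere.

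Section 2 fixes the definitions. Section 3 gives the proof and compares it with the earlier arguments. Section 4 deduces the second theorem of [8]. None of our proofs relies on a cited result.

## 2 Notation and Preliminaries

We fix a norm $\|\cdot\|$ on $\mathbb R^n$ and put $\operatorname{dist}(x,X):=\inf_{u\in X}\|x-u\|$. Product spaces carry the sum of the metrics. Throughout,

$$\bar x\in S:=\Psi(\bar t).$$

The sets $M(t)$ and $S$ are closed, so finite distances to them are attained.

By (1.2), $M$ is calm at $(\bar t,\bar x)$ if, for some $\beta,r>0$,

$$\forall t\in B(\bar t,r)\ \ \forall x\in M(t)\cap B(\bar x,r)\ \ \exists y\in M(\bar t):\quad\|x-y\|\le\beta\,d(t,\bar t). \tag{2.1}$$

$M$ is *Lipschitz lower semicontinuous (Lipschitz l.s.c.)* at $(\bar t,\bar x)$ if, for some $\beta,r>0$, one has $\operatorname{dist}(\bar x,M(t))\le\beta\,d(t,\bar t)$ on $B(\bar t,r)$, that is,

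$$\forall t\in B(\bar t,r)\ \ \exists z\in M(t):\quad\|z-\bar x\|\le\beta\,d(t,\bar t). \tag{2.2}$$

Both statements persist when $r$ is decreased or $\beta$ is increased, so we may use common constants.

## 3 Hölder Calmness by One Lipschitz Estimate

For $\kappa\ge1$, the *local growth condition of order $\kappa$* holds at $\bar x$ if, for some $c,r>0$,

$$GC(\kappa):\qquad f(y,\bar t)\ge f(\bar x,\bar t)+c\operatorname{dist}^\kappa(y,S)\qquad\forall y\in M(\bar t)\cap B(\bar x,r). \tag{3.1}$$

Since $f(\cdot,\bar t)$ is constant on $S$, this is exactly the condition imposed in [8, Thm. 1].

**Theorem 1** (Klatte and Kummer [8, Thm. 1]). *In the model (1.1), let $\bar x\in\Psi(\bar t)$ and $\kappa\ge1$. If $M$ is calm and Lipschitz l.s.c. at $(\bar t,\bar x)$ and $GC(\kappa)$ holds at $\bar x$, then $\Psi$ is $1/\kappa$-order calm at $(\bar t,\bar x)$.*

*Proof.* The function

$$G(x,z,t):=c\operatorname{dist}^\kappa(x,S)+f(z,t)-f(x,t)$$

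is locally Lipschitzian, because $f$, $\operatorname{dist}(\cdot,S)$ and $\tau\in[0,\infty)\mapsto\tau^\kappa$ are. Take $r>0$ so small that (2.1), (2.2) and (3.1) hold and $G$ has a Lipschitz constant $\lambda>0$ on $B(\bar x,r)\times B(\bar x,r)\times B(\bar t,r)$. Put $\varepsilon:=r/(1+\beta)$.

Given $t\in B(\bar t,\varepsilon)$ and $x\in\Psi(t)\cap B(\bar x,\varepsilon)$, choose $y$ by (2.1) and $z$ by (2.2). Both lie within $\varepsilon+\beta\varepsilon=r$ of $\bar x$. Optimality of $x$ gives $f(z,t)\ge f(x,t)$, and (3.1) gives $G(y,\bar x,\bar t)\le0$. Hence

$$c\operatorname{dist}^\kappa(x,S)\ \le\ G(x,z,t)-G(y,\bar x,\bar t)\ \le\ \lambda(2\beta+1)\,d(t,\bar t). \tag{3.2}$$

This is (1.2) for $\Psi$, with $q=1/\kappa$ and $\varrho=(\lambda(2\beta+1)/c)^{1/\kappa}$. $\square$

**Note.** The proof remains valid if $\mathbb R^n$ is replaced by any normed space and $M$ is not closed. Finite dimension and closedness served only to attain distances, in (2.2) and in the last line. For $t\ne\bar t$ one can instead double $\beta$ and $\varrho$. For $t=\bar t$, both (2.2) and (1.2) are trivial. $\diamond$

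The next two remarks record what has been saved.

**Remark 1.** Besides the points $y$ and $z$, called $x^C$ and $x^L$ there, the proof in [8] uses:

- a localized argmin mapping $\Psi_V$ and its relation to $\Psi$;
- upper semicontinuity of $\Psi_V$, obtained from the Weierstrass theorem and three results of [3];
- two separate Lipschitz estimates for $f$;
- nearest points in $S$ to $x$ and to $y$, with bounds on their positions;
- a mean value estimate leading from $\operatorname{dist}^\kappa(y,S)$ to $\operatorname{dist}^\kappa(x,S)$.

The localization, the semicontinuity lemma and the estimates for nearest points are not needed here. The third and fifth items are replaced by the observation that sums and compositions of locally Lipschitzian functions are locally Lipschitzian. $\diamond$

**Remark 2.** For a stricter comparison, we adapt the classical scheme from the introduction as economically as we can. It needs the same points $y,z$ and the same care about neighborhoods. With $\eta=d(t,\bar t)$ and a local Lipschitz constant $\ell$ of $f$, it then runs as follows:

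$$\begin{aligned}
f(x,t)&\le f(z,t)\le f(\bar x,\bar t)+\ell(\beta+1)\eta,\\
f(y,\bar t)&\le f(x,t)+\ell(\beta+1)\eta,\\
c\operatorname{dist}^\kappa(y,S)&\le f(y,\bar t)-f(\bar x,\bar t)\le2\ell(\beta+1)\eta,\\
\operatorname{dist}(x,S)&\le\|x-y\|+\operatorname{dist}(y,S)\le\beta\eta+\big(2\ell(\beta+1)\eta/c\big)^{1/\kappa},\\
\beta\eta&\le\beta\eta^{1/\kappa}\quad\text{if }\eta\le1.
\end{aligned}$$

This passes three times between $P(t)$ and $P(\bar t)$, in lines one, two and four, and it ends by reconciling two different powers of $\eta$. The single line (3.2) replaces all five. It passes between the problems once and needs no intermediate bound on the optimal value, on $f(y,\bar t)$ or on $\operatorname{dist}(y,S)$. The classical scheme also accommodates growth functions that are not locally Lipschitzian, but these do not occur in Theorem 1. $\diamond$

Calmness, Lipschitz lower semicontinuity and growth are each applied once in the proof. None of them can be omitted.

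**Example 1.** Let $n=1$, $T=[0,1]$, $(\bar t,\bar x)=(0,0)$, $\kappa\ge1$ and $p=1/(2\kappa)$. In each of the following cases, $S=\{0\}$ and $\Psi$ is not $1/\kappa$-order calm at $(0,0)$.

(i) For $f(x,t)=x$ and $M(t)=[-t^p,\infty)$, only calmness of $M$ fails, and $\Psi(t)=\{-t^p\}$.

(ii) For $f(x,t)=x$ and $M(t)=[t^p,\infty)$, only Lipschitz lower semicontinuity fails, and $\Psi(t)=\{t^p\}$.

(iii) For $f(x,t)=\big||x|^{2\kappa}-t\big|$ and $M(t)=\mathbb R$, only $GC(\kappa)$ fails, and $\Psi(t)=\{\pm t^p\}$.

If $|x|^{2\kappa}$ is replaced by $|x|^\kappa$ in (iii), all assumptions hold and $\Psi(t)=\{\pm t^{1/\kappa}\}$. So the order $1/\kappa$ cannot be improved in general. $\diamond$

## 4 Hölder Calmness via Level Sets

The second sufficient condition in [8] is formulated with the multifunction

$$L(t,\mu):=\{x\in M(t)\mid f(x,\bar t)\le\mu\},\qquad (t,\mu)\in T\times\mathbb R.$$

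For $\bar\mu:=f(\bar x,\bar t)$ one has $L(\bar t,\bar\mu)=S$. The case $q=1$ of this approach is treated in [7]. For convex semi-infinite programs, Kruger, López, Yang and Zhu [9] characterize Hölder calmness of $L$ by an error bound. The following statement is in the same spirit.

**Proposition 1.** *In the model (1.1), let $\bar x\in\Psi(\bar t)$ and $\kappa\ge1$. If $L$ is $1/\kappa$-order calm at $((\bar t,\bar\mu),\bar x)$, then $GC(\kappa)$ holds at $\bar x$. The converse is true if $M$ is calm at $(\bar t,\bar x)$.*

*Proof.* Let $L$ be $1/\kappa$-order calm with constant $\varrho$. If $y\in M(\bar t)$ is close to $\bar x$, then $\mu:=f(y,\bar t)\ge\bar\mu$ is close to $\bar\mu$, and $y\in L(\bar t,\mu)$. Thus $\operatorname{dist}(y,S)\le\varrho(\mu-\bar\mu)^{1/\kappa}$, which is (3.1) with $c=\varrho^{-\kappa}$.

For the converse, choose $G,r,\lambda,\varepsilon$ as in the proof of Theorem 1, disregarding (2.2). Given $t\in B(\bar t,\varepsilon)$, $\mu\in\mathbb R$ and $x\in L(t,\mu)\cap B(\bar x,\varepsilon)$, choose $y$ by (2.1). Again $y\in B(\bar x,r)$ and $G(y,\bar x,\bar t)\le0$. Since $f(x,\bar t)\le\mu$, we get

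$$c\operatorname{dist}^\kappa(x,S)+\bar\mu-\mu\ \le\ G(x,\bar x,\bar t)-G(y,\bar x,\bar t)\ \le\ \lambda\beta\,d(t,\bar t).$$

So $\operatorname{dist}^\kappa(x,S)\le c^{-1}\max\{1,\lambda\beta\}\,\big(d(t,\bar t)+|\mu-\bar\mu|\big)$, as required. $\square$

**Corollary 1** (Klatte and Kummer [8, Thm. 2]). *In the model (1.1), let $\bar x\in\Psi(\bar t)$ and $0<q\le1$. If $M$ is calm and Lipschitz l.s.c. at $(\bar t,\bar x)$ and $L$ is $q$-order calm at $((\bar t,\bar\mu),\bar x)$, then $\Psi$ is $q$-order calm at $(\bar t,\bar x)$.*

*Proof.* Proposition 1 gives $GC(1/q)$, and Theorem 1 applies. $\square$

By Proposition 1, the two theorems of [8], which are proved separately there, have equivalent hypotheses for $q=1/\kappa$.

## References

[1] W. Alt: Lipschitzian perturbations of infinite optimization problems. In A.V. Fiacco (ed.): Mathematical Programming with Data Perturbations, pp. 7–21. M. Dekker, New York (1983)

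[2] H. Attouch and R.J.-B. Wets: Quantitative stability of variational systems II. A framework for nonlinear conditioning. SIAM J. Optim. **3**, 359–381 (1993)

[3] B. Bank, J. Guddat, D. Klatte, B. Kummer and K. Tammer: Non-Linear Parametric Optimization. Akademie-Verlag, Berlin (1982)

[4] J.F. Bonnans and A. Shapiro: Perturbation Analysis of Optimization Problems. Springer, New York (2000)

[5] F.H. Clarke: Optimization and Nonsmooth Analysis. Wiley, New York (1983)

[6] D. Klatte: On quantitative stability for non-isolated minima. Control and Cybernetics **23**, 183–200 (1994)

[7] D. Klatte and B. Kummer: On calmness of the argmin mapping in parametric optimization problems. J. Optim. Theory Appl. **165**, 708–719 (2015)

[8] D. Klatte and B. Kummer: On Hölder calmness of minimizing sets. Optimization **71**, 1055–1072 (2022). Statements and proofs are cited from the revised preprint of March 17, 2021.

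[9] A.Y. Kruger, M.A. López, X.Q. Yang and J.X. Zhu: Hölder error bounds and Hölder calmness with applications to convex semi-infinite optimization. Set-Valued Var. Anal. **27**, 995–1023 (2019)

[10] R.T. Rockafellar and R.J.-B. Wets: Variational Analysis. Springer, Berlin (1998)

[11] W. Römisch: Stability of stochastic programming problems. In A. Ruszczyński and A. Shapiro (eds.): Stochastic Programming, Handbooks in Operations Research and Management Science **10**, pp. 483–554. Elsevier, Amsterdam (2003)

[12] J.O. Royset: Stability and error analysis for optimization and generalized equations. SIAM J. Optim. **30**, 752–780 (2020)
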